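# On Learning from Drift under Certainty-Equivalence Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a decision maker who tracks several slowly drifting parameters with a Kalman filter and always applies the control that would be optimal if the current estimate were correct. Without drift, such a policy typically stops learning. We show that, in any dimension, the drift itself supplies the missing experimentation when an explicit rank condition holds. Over $T$ periods in which the parameters move by order one, regret is then of order $T^{3/4}$. A Riccati equation bounds the leading constant from below, and gives it exactly in a class of problems that includes pricing any number of products. We then prove that this form of learning is a knife edge. In the intercept-and-slope model, if the memory of the filter is wrong by any constant factor, in either direction, regret is $T^{1-o(1)}$.

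Keywords: Certainty equivalence, incomplete learning, Kalman filter, changing environments, dynamic pricing.

## 1 Introduction

### 1.1 Background and overview of contribution

**Background and motivation.** A seller who always charges the price that is optimal for an estimated demand curve may settle on one price and never learn the slope of that curve. Demand curves move, however, and prices follow them. Can this movement replace deliberate experiments?

Keskin and Zeevi (2018) asked this question for one unknown parameter. They found that bounded fluctuations do not remove incomplete learning under least squares, and in their simulations a random walk made it more frequent. Their remedy was to limit the memory of the estimator. They left open the case of several parameters, where the uninformative control is no longer a fixed point but depends on the data.

We treat that case for parameters that follow a random walk. The natural estimator with limited memory is then the Kalman filter.

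**Overview of main results.** There are three findings.

First, drift produces complete learning. Theorem 1 covers any number of parameters and responses and any smooth control function satisfying a rank condition. It bounds the mean squared tracking error by a multiple of $T^{-1/4}$, without assuming that the controls are exciting. If small changes in the estimate lead to controls that identify the model, the rank condition holds for almost every drift covariance (Proposition 1).

Second, the cost of learning this way can be computed. Theorem 2 bounds the error covariance from below by the solution of a Riccati equation. Theorem 3 shows that this solution is the exact limit for a class of payoff-maximizing policies, including multiproduct pricing.

Third, learning depends on the memory being exactly right. Theorem 4 shows, for the two-parameter model, that a filter which forgets slightly too fast or slightly too slowly has no polynomial rate of learning. In pricing, the regret exponent jumps from $3/4$ to $1$.

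**Exposition, conventions, and organization of the paper.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\preceq$ for the order on symmetric matrices, and $\Delta z_t=z_{t+1}-z_t$. Positive constants $c,C$ may change from line to line and do not depend on $T$. The model is in §2 and examples are in §3. The three findings occupy §§4–6, and §7 states their limits. Proofs are in the appendices.

### 1.2 Related literature

Incomplete learning with fixed parameters goes back to Rothschild (1974) and Lai and Robbins (1982); see den Boer and Zwart (2014) for pricing and Slivkins, Xu and Zuo (2025) for structured bandits. Kaji, Kandori and Yamamoto (2026) prove that, in the static two-parameter Gaussian model, myopic and discounted-optimal policies almost surely fail to learn at regular parameters. Greedy policies can succeed when observed covariates vary (Bastani, Bayati and Khosravi 2021). Our model has no covariates.

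For changing environments, Rustichini and Wolinsky (1995) and Keller and Rady (1999) study experimentation with two hidden states, and Beck and Wieland (2002) compute policies for drifting regression coefficients. Keskin and Zeevi (2017) obtain regret of order $T^{2/3}$ under a variation budget by forced exploration. Tracking theory for the Kalman filter, as in Guo (1990), imposes an excitation condition on the regressors.

Two recent papers are closest to our setting. Gornet, Mo and Sinopoli (2025) identify an implicit exploration term in the greedy Kalman policy and relate it to observability. Maynard-Zhang et al. (2026) determine, in a scalar model, regimes in which certainty equivalence does and does not improve on open-loop control. Our results concern the slow-drift limit, in which the tracking error can vanish.

Several ideas are borrowed. The induction behind Theorem 1 is in the spirit of the lemma of Norris (1986). Averaging through occupation measures follows Kurtz (1992), and the quadratic Lyapunov function in Appendix D is standard for least squares (Lai and Wei 1982). It is known that a wrong noise model biases closed-loop identification (Forssell and Ljung 1999), and that assumed drift affects the stability of self-confirming beliefs (Sargent and Williams 2005). Theorem 4 is an effect of this kind in a loop that generates all of its own excitation.

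## 2 Problem Formulation

### 2.1 The model and preliminaries

**The observation process and the policy.** In period $t=0,\dots,T-1$, the decision maker chooses a control $x_t$ and observes $y_t\in\mathbb R^n$, where

$$y_t=\theta_t^\top\phi(x_t)+\epsilon_t,\qquad \theta_{t+1}=\theta_t+T^{-1/2}\omega_t. \tag{2.1}$$

The features $\phi(x)\in\mathbb R^d$ are known and $\theta_t\in\mathbb R^{d\times n}$ is not. The noise $\epsilon_t$ is $N(0,\sigma^2I)$. The columns of $\omega_t$ are $N(0,Q)$ with $Q\succ0$, and those of $\theta_0-\hat\theta_0$ are $N(0,P_0)$ with $\operatorname{tr}P_0\le1$. All of these are independent.

With $a_t=\phi(x_t)$, the certainty-equivalence policy is

$$\hat\theta_{t+1}=\hat\theta_t+\frac{P_ta_t(y_t-\hat\theta_t^\top a_t)^\top}{\sigma^2+a_t^\top P_ta_t},\qquad P_{t+1}=P_t+\frac QT-\frac{P_ta_ta_t^\top P_t}{\sigma^2+a_t^\top P_ta_t},\quad\text{[estimation]} \tag{2.2}$$

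$$x_t=\psi(\hat\theta_t).\quad\text{[control]} \tag{2.3}$$

Given past responses, the columns of $\theta_t-\hat\theta_t$ are independent $N(0,P_t)$.

A random walk eventually leaves the region in which a model makes sense. We therefore fix a compact convex set $\mathcal K$ with $\hat\theta_0$ in its interior, and set

$$\tau=T\wedge\min\{t:\hat\theta_t\notin\mathcal K\}.$$

We assume that $a(\vartheta)=\phi(\psi(\vartheta))$ is bounded, measurable, and $C^2$ near $\mathcal K$. Let $M_j(\vartheta)$ be the $d\times d$ Jacobian of $a$ with respect to column $j$ of $\vartheta$.

**Performance metric.** Let $\ell(\vartheta,\theta)\ge0$ be the loss from using $\psi(\vartheta)$ when the parameter is $\theta$. For $\vartheta\in\mathcal K$ and all $\theta$, assume

$$|\ell(\vartheta,\theta)-\ell_2(\vartheta;\theta-\vartheta)|\le C|\theta-\vartheta|^3,$$

where $\ell_2(\vartheta;\cdot)$ is a quadratic form that is continuous in $\vartheta$. Define the symmetric matrix $G(\vartheta)$ by $z^\top Gz=\sum_j\ell_2(\vartheta;z\mathsf e_j^\top)$, where the $\mathsf e_j$ are coordinate vectors. The regret is

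$$\mathcal R(T)=\mathbb E\sum_{t<\tau}\ell(\hat\theta_t,\theta_t)=\mathbb E\sum_{t<\tau}\Big[\operatorname{tr}\big(G(\hat\theta_t)P_t\big)+O\big((\operatorname{tr}P_t)^{3/2}\big)\Big]. \tag{2.4}$$

### 2.2 Incomplete learning and the rank condition

**Definition (rank condition)** *Let $\mathcal S(\vartheta)$ be the smallest subspace that contains $a(\vartheta)$ and is invariant under $M_1(\vartheta)Q,\dots,M_n(\vartheta)Q$. The rank condition holds at $\vartheta$ if $\mathcal S(\vartheta)=\mathbb R^d$.*

For $d=1$, the condition fails exactly at the uninformative estimate of Keskin and Zeevi (2018). In higher dimensions, that point is replaced by a subspace.

**Proposition 1 (scope of the rank condition)**

(i) *If $a(\vartheta)\neq0$, and $a(\vartheta)$ together with the ranges of the $M_j(\vartheta)$ spans $\mathbb R^d$, then the rank condition holds at $\vartheta$ for almost every $Q\succ0$.*

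(ii) *Suppose that, near $\mathcal K$, $a$ is an affine map times a nonvanishing smooth scalar function, and that $P_0=\rho Q$ for some $\rho\ge0$. Then $w^\top P_tw=(\rho+t/T)\,w^\top Qw$ for all $t\le\tau$ and all $w\perp Q\mathcal S(\hat\theta_0)$.*

Thus, for the rules in (ii), failure of the rank condition at $\hat\theta_0$ leaves a direction in which nothing is ever learned.

## 3 Illustrative Examples of the Model

**Payoff maximization.** Let $\psi(\vartheta)$ be a smooth interior maximizer of $x\mapsto U(x,\vartheta^\top\phi(x))$, with Hessian $-J\prec0$. Let $\mu$ be the gradient of $U$ in its second argument, and $\phi'$ the Jacobian of $\phi$. Adding a vector $z\perp a$ to column $j$ of $\vartheta$ leaves the mean response unchanged and shifts the first-order condition by $\mu_j\phi'^\top z$. Hence

$$\tilde z^\top M_jz=\mu_j\,\tilde z^\top Az\qquad\text{for all }z,\tilde z\perp a, \tag{3.1}$$

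where $A=\phi'J^{-1}\phi'^\top$. Also $z^\top Gz=\frac12|\mu|^2z^\top Az$ for $z\perp a$.

**Dynamic pricing of $n$ products.** Mean demand is $\alpha+Bx$ and $\phi(x)=(1,x)$. The rule $\psi$ maximizes estimated revenue over a compact box of positive prices. On $\mathcal K$, let $J=-(B+B^\top)$ be positive definite and the optimal price be interior. Then (3.1) holds with $\mu=x$ and with $A$ positive definite on $a^\perp$.

Write $Qa=(g_0,g)$. Differentiating the first-order condition gives

$$M_jQa=\Big(0,\;J^{-1}\big[(a^\top Qa)I+gx^\top\big]\mathsf e_j\Big).$$

So $a,M_1Qa,\dots,M_nQa$ span $\mathbb R^{n+1}$ exactly when

$$(1,2x)^\top Q\,(1,x)\ne0. \tag{3.2}$$

This always holds if intercepts and slopes drift independently.

**Linear bandits on the ball.** Here $n=1$ and $a(\vartheta)=\vartheta/|\vartheta|$, so $\mathcal S(\vartheta)=\operatorname{span}\{Q^k\vartheta:k\ge0\}$. The rank condition holds when $Q$ has distinct eigenvalues and $\vartheta$ is orthogonal to none of its eigenvectors. For $d\geq2$ it fails under isotropic drift.

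## 4 Complete Learning in Drifting Environments

**Theorem 1 (drift produces learning)** *Suppose that the rank condition holds on $\mathcal K$. For every integer $r\ge1$ there is a constant $C$ such that, for all $T$ and $P_0$,*

$$\frac1T\,\mathbb E\sum_{t<\tau}(\operatorname{tr}P_t)^r\le C\big[T^{-r/4}+(\operatorname{tr}P_0)^{r+1}\big].$$

*Moreover, if $\tau_1$ is the first period in which $\operatorname{tr}P_t\le CT^{-1/4}$, then $\mathbb E[\tau_1\wedge\tau]\le CT\operatorname{tr}P_0$.*

The second statement applies to a fixed prior. If its variance is small, the initial uncertainty disappears within a correspondingly small expected fraction of the horizon. In the static pricing model it never disappears (Kaji et al. 2026).

To see the mechanism, take $n=1$ and write $M=M_1$. The mean response at the current control is known accurately, so $P_t$ nearly annihilates $a_t$. Tracking that response forces the estimate to fluctuate like a Brownian motion, with covariation along $Qa$. The regressor then fluctuates along $MQa$. But $P_t$ has bounded variation, and it can keep annihilating a rough path only by annihilating the path's increments. So $MQa$ is learned too, and the argument repeats.

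The difficulty is that the estimate may instead move in rare bursts. The proof allows for this.

## 5 The Exact Cost of Passive Learning

At a point satisfying the rank condition, let

$$\mathcal I=\frac{\sum_jM_jQM_j^\top}{2\sigma\sqrt{a^\top Qa}}.$$

This matrix is positive definite on $a^\perp$. Let $\Pi^*(\vartheta)$ be the unique positive semidefinite solution of

$$\Pi\,\mathcal I\,\Pi=Q-\frac{Qaa^\top Q}{a^\top Qa},\qquad \Pi a=0. \tag{5.1}$$

Let $\Theta_u=\hat\theta_0+Q^{1/2}W_u$, where $W$ is a standard $d\times n$ Brownian motion. Let $\tau_0$ be the smaller of $1$ and its exit time from $\mathcal K$, and put

$$\mathcal R^*=\mathbb E\int_0^{\tau_0}\operatorname{tr}\big(G(\Theta_u)\Pi^*(\Theta_u)\big)\,du.$$

This constant is positive whenever $G(\hat\theta_0)$ does not vanish on $a(\hat\theta_0)^\perp$.

**Theorem 2 (order of regret and lower bound)** *Suppose that the rank condition holds on $\mathcal K$ and that $\operatorname{tr}P_0=O(T^{-1/4})$. Then*

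$$\mathcal R^*\le\liminf_{T\to\infty}T^{-3/4}\mathcal R(T)\le\limsup_{T\to\infty}T^{-3/4}\mathcal R(T)<\infty.$$

**Theorem 3 (exact law)** *Suppose that $\operatorname{tr}P_0=O(T^{-1/4})$ and that, at every point of $\mathcal K$:*

(a) *the vectors $a,M_1Qa,\dots,M_nQa$ span $\mathbb R^d$;*

(b) *(3.1) holds for some $\mu\ne0$ and some symmetric $A$ that is positive definite on $a^\perp$.*

*Then*

$$\frac1T\,\mathbb E\sum_{t<\tau}\big|T^{1/4}P_t-\Pi^*(\hat\theta_t)\big|\to0\qquad\text{and}\qquad T^{-3/4}\mathcal R(T)\to\mathcal R^*.$$

**Corollary 1 (myopic pricing)** *If (3.2) holds on $\mathcal K$, Theorem 3 applies to the pricing of any number of products. For one product, with $x=\psi(\vartheta)$ and $v(x)=(1,x)^\top Q(1,x)$,*

$$\operatorname{tr}(G\Pi^*)=x^2\left(\frac{\sigma\det Q}{2\,v(2x)\sqrt{v(x)}}\right)^{1/2}.$$

Equation (5.1) balances information against drift. The current response level is remembered for about $T^{1/2}$ periods, over which the control varies by about $T^{-1/4}$. This variation yields information $T^{-1/2}\mathcal I$ per period about the other directions.

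## 6 Incomplete Learning with Mistuned Memory

Let $n=1$ and $\phi(x)=(1,x)$. The policy still uses $Q$ in (2.2), but the true covariance of $\omega_t$ is now some $Q_0\succeq0$. The static case $Q_0=0$ is allowed. The filter's memory for the response level is $\sigma\sqrt{T/(a^\top Qa)}$ periods, so we call it *mistuned* if $a^\top Qa\neq a^\top Q_0a$. We give the policy a perfect start: $\hat\theta_0=\theta_0$ and $P_0=0$.

**Theorem 4 (mistuning destroys every polynomial rate)** *Suppose that at $\theta_0$, with $x_0=\psi(\theta_0)$,*

$$b_1:=\nabla\psi^\top Qa\ne0,\qquad b_2:=\nabla\psi^\top(-x_0,1)\ne0,\qquad a^\top Qa\ne a^\top Q_0a.$$

*Fix $\varepsilon\in(0,\frac14)$ and let $T'=\lfloor T^{1-\varepsilon}\rfloor$. For all large $T$,*

$$\frac1{T'}\,\mathbb E\sum_{t<2T'}\min\{|\hat\theta_t-\theta_t|^2,1\}\ge T^{-\varepsilon}.$$

Here $b_1\ne0$ is the rank condition, and $b_2\ne0$ says that the slope matters for the control. When $Q_0=Q$, the same average is $O(T^{-1/4})$, by (B.5) below and because $\mathbb P(\tau<2T')$ is negligible.

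**Corollary 2 (the regret exponent jumps)** *In single-product pricing, suppose that (3.2) holds at $\theta_0$ and that the filter is mistuned there. Then*

$$\mathbb E\sum_{t<T}\ell(\hat\theta_t,\theta_t)=T^{1-o(1)}.$$

The cause is endogeneity. A mistuned filter has serially correlated forecast errors, and price changes are driven by past forecast errors. The filter reads the resulting correlation as information about the slope. Since all price variation has this origin, slow drift does not dilute the bias.

## 7 Concluding Remarks

**Variation in parameters and variation in controls.** With several parameters, variation in the environment can replace experiments, because the policy converts it into variation in the controls. The replacement is costly: its regret exponent is $3/4$, against the $2/3$ that forced exploration attains in the related model of Keskin and Zeevi (2017). It also requires a correctly tuned memory.

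**What is not proved.** The model is Gaussian, and Theorems 1–3 hold up to the exit from $\mathcal K$. Outside the class of Theorem 3, which excludes a single response with $d\ge3$, we have the exact order and a lower bound on the constant, but no matching constant. Theorem 4 concerns two parameters and does not determine the factor $T^{o(1)}$.

## Appendix A: Preliminaries and Proof of Proposition 1

Write $q=1/T$ and $L=\lceil q^{-1/2}\rceil$, and rescale so that $\sigma=1$. Put

$$s_t=a_t^\top P_ta_t,\qquad h_t=\frac{P_ta_t}{\sqrt{1+s_t}},\qquad \eta_t=q^{-1/2}P_ta_t.$$

For $i\le t$, (2.2) gives

$$P_t=P_i+q(t-i)Q-\sum_{i\le k<t}h_kh_k^\top, \tag{A.1}$$

$$\eta_{t+1}=\frac{\eta_t}{1+s_t}+\sqrt q\,Qa_t+q^{-1/2}P_{t+1}\Delta a_t. \tag{A.2}$$

In particular, $P_t$ and $s_t$ are bounded, and $\sum_{k<t}|h_k|^2\le\operatorname{tr}P_0+Cqt$.

**Lemma 1** *For every bounded sequence of regressors:*

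(i) *if $1\le m\le t$ and $\bar a$ is the average of $a_{t-m},\dots,a_{t-1}$, then $\bar a^\top P_t\bar a\le C(1/m+qm)$;*

(ii) *$P_t\succeq c\min\{qt,\sqrt q\}\,I$;*

(iii) *for any vectors $f_1=0,f_2,\dots,f_t$,*

$$f_t^\top P_t^{-1}f_t\le\sum_{1\le j<t}\Big[q^{-1}|Q^{-1/2}\Delta f_j|^2+(a_j^\top f_j)^2\Big].$$

**Proof.** The matrix $P_t$ is also the posterior covariance in the model where the realized regressors are fixed in advance. In that model, the average of the last $m$ responses estimates $\theta_t^\top\bar a$ with mean squared error at most $C(1/m+qm)$. This proves (i).

The smallest eigenvalue $l_t$ of $P_t$ satisfies $l_{t+1}\ge l_t/(1+Cl_t)+cq$, and induction gives (ii).

For (iii), use $P_{j+1}=(P_j^{-1}+a_ja_j^\top)^{-1}+qQ$ and the inequality $(f+g)^\top(X+Y)^{-1}(f+g)\le f^\top X^{-1}f+g^\top Y^{-1}g$. ■

**Normalization and moments.** Until Appendix D we also take $Q=I$, by replacing $\theta$ with $Q^{-1/2}\theta$ and $a$ with $Q^{1/2}a$. Since those results stop at $\tau$, we may assume that $a$ is bounded in $C^2$ everywhere.

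We have $\Delta\hat\theta_t=h_t\xi_t^\top$, with independent standard normal innovations $\xi_t$. Thus $\hat\theta$ embeds in a Brownian stochastic integral. The Burkholder–Davis–Gundy inequality bounds the $2k$-th moment of the maximal displacement of $w^\top\hat\theta$ over an interval by $C_k\mathbb E(\sum(w^\top h_t)^2)^k$. By Burkholder's inequality, the same bound holds for the $k$-th moment of its sum of squared increments along any deterministic grid.

**Diffusion approximation.** We use the following standard result (Ethier and Kurtz 1986, Theorem 7.4.1, with localization). Suppose that the conditional means and covariances of the increments of a process, divided by $\sqrt q$, converge uniformly on bounded sets to those of a stochastic differential equation with locally Lipschitz coefficients. Suppose also that conditional fourth moments are $o(\sqrt q)$ on bounded sets, that the initial laws converge, and that the limit does not explode. Then the process at steps $\lfloor u/\sqrt q\rfloor$ converges weakly to the solution.

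If the starting period is uniform over a range much longer than $L$, the limit is stationary.

**Proof of Proposition 1.** (i) Let $\mathcal S_{-1}=\{0\}$ and $\mathcal S_{k+1}=\operatorname{span}(a)+\sum_jM_jQ\mathcal S_k$. Choose $Q\succ0$ to maximize $\dim\mathcal S$, and let $k$ be the first index with $\mathcal S_k=\mathcal S$. Suppose that $\mathcal S\neq\mathbb R^d$.

Since $\mathbb R^d=Q\mathcal S\oplus\mathcal S^\perp$, there are $u\perp\mathcal S$ and $j$ with $M_ju\notin\mathcal S$. Take a nonzero $w\in\mathcal S_k$ orthogonal to $\mathcal S_{k-1}$. Adding a small multiple of $uw^\top+wu^\top$ to $Q$ leaves $\mathcal S_0,\dots,\mathcal S_k$ unchanged and moves $M_jQw$ out of $\mathcal S_k$. This contradicts maximality. So the rank condition holds for some $Q$, and it fails only within the zero set of a nonzero polynomial.

(ii) Take $Q=I$ and $\mathcal S=\mathcal S(\hat\theta_0)$. The column Jacobians of the affine factor of $a$ preserve $\mathcal S$. Hence $a(\vartheta)\in\mathcal S$ whenever $\vartheta\in\mathcal K$ and the columns of $\vartheta-\hat\theta_0$ lie in $\mathcal S$. By induction, $P_t$ preserves $\mathcal S$ and $h_t\in\mathcal S$ for $t<\tau$. Now apply (A.1). ■

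## Appendix B: Proof of Theorem 1

**Lemma 2 (collapse of uncertainty)** *Consider a sequence along which $\rho\to0$, $\rho q^{-1/4}\to\infty$, $\operatorname{tr}P_0\le\rho$, and $\hat\theta_0\to\vartheta_*$, where the rank condition holds at $\vartheta_*$. If $N=\lfloor\rho/(dq)\rfloor$, then $\mathbb E\operatorname{tr}P_N=o(\rho)$.*

**Proof.** By (A.1), on $[0,N]$ we have $\operatorname{tr}P_t\le2\rho$. Both $\sum|h_t|^2$ and the total variation of $P$ are at most $C\rho$. Hence $\Omega=\max_{t\le N}|\hat\theta_t-\vartheta_*|$ tends to zero in every $L^k$. Below, $a$, $M_l$ and the derivative $Da$ are evaluated at $\vartheta_*$.

Call a fixed vector $w$ *learned* if $N^{-1}\mathbb E\sum_{t<N}w^\top P_tw=o(\rho)$. Learned vectors form a subspace. By (A.1), $w^\top P_tw$ exceeds its average over the preceding $\lceil\delta'N\rceil$ periods by at most $C\delta'\rho$. Since $\delta'>0$ is arbitrary, every learned $w$ satisfies

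$$\mathbb E\max_{\delta N\le t\le N}w^\top P_tw=o(\rho)\qquad\text{for each fixed }\delta\in(0,1). \tag{B.1}$$

It therefore suffices to show that $a$ is learned, and that $M_lw$ is learned whenever $w$ is.

*Step 1: Show that $a$ is learned.* We have $a^\top P_ta\le2s_t+C\rho\Omega^2$ and $s_t\le C|h_t|$. The average of $|h_t|$ is at most $C\sqrt{\rho/N}=O(\sqrt q)=o(\rho)$.

*Step 2: Choose a grid.* Fix $\delta\in(0,1)$ and integers $m$ with $\rho^{-2}\ll m\ll L$. By Lemma 1(i),

$$s_t\le C(1/m+qm)+C\rho\,\gamma_t,\qquad\text{where }\gamma_t=\frac1m\sum_{i=1}^m|\hat\theta_t-\hat\theta_{t-i}|^2.$$

Also $\mathbb E\sum_{m\le t<N}\gamma_t\le Cm\rho$. Among the $L$ residue classes modulo $L$ in $[\delta N,N)$, there is thus a deterministic one, $\{t_j\}$, with

$$\mathbb E\sum_j|h_{t_j}|^2\le C\rho/L,\qquad \mathbb E\sum_j\gamma_{t_j}\le Cm\rho/L.$$

The second bound gives $\mathbb E\max_js_{t_j}=o(\rho^2)$.

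Let $P^j$ and $a^j$ denote values at $t_j$. Put $D_j=\hat\theta_{t_{j+1}}-\hat\theta_{t_j}$ and $\Gamma_j=\sum_{t_j\le t<t_{j+1}}h_th_t^\top$. Then

$$\Gamma_j=qLI-(P^{j+1}-P^j)\preceq P^j+qLI. \tag{B.2}$$

*Step 3: Show that $P$ nearly annihilates the increments of the regressor.* We have

$$P^{j+1}(a^{j+1}-a^j)=P^{j+1}a^{j+1}-P^ja^j-qLa^j+\Gamma_ja^j.$$

Here $|P^ja^j|\le C|h_{t_j}|$, and $|\Gamma_ja^j|^2\le(\operatorname{tr}\Gamma_j)(s_{t_j}+CqL)$ by (B.2). Therefore

$$\mathbb E\sum_j|P^{j+1}(a^{j+1}-a^j)|^2\le C\rho\Big(\sqrt q+\mathbb E\max_js_{t_j}\Big)=o(\rho^3).$$

Moreover, $|a^{j+1}-a^j-Da[D_j]|\le C\Omega|D_j|$, and $\mathbb E\,\Omega^2\sum_j|D_j|^2=o(\rho)$ by Cauchy–Schwarz. Hence

$$\mathbb E\sum_j\big|P^{j+1}Da[D_j]\big|^2=o(\rho^3). \tag{B.3}$$

*Step 4: Pass from $w$ to $M_lw$.* Let $w$ be learned, put $z=M_lw$, and define

$$X=\sum_j\big(z^\top P^jDa[D_j]\big)\big(w^\top D_j\mathsf e_l\big).$$

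Conditioning at each $t_j$ and using (B.2),

$$\mathbb EX=qL\,\mathbb E\sum_jz^\top P^jz-\mathbb E\sum_jz^\top P^jM_l(P^{j+1}-P^j)w. \tag{B.4}$$

Summation by parts bounds the last sum by $C\rho\max_j|P^jw|$. Its expectation is $o(\rho^2)$, by (B.1) and $|P^jw|^2\le2\rho\,w^\top P^jw$.

Next we bound $X$ directly. If $P^j$ is replaced by $P^{j+1}$ in its definition, the result has expected absolute value $o(\rho^2)$, by (B.3) and Cauchy–Schwarz. The replacement changes $X$ by at most

$$C\rho\,\max_j|D_j|\,\max_j|w^\top D_j|.$$

We have $\mathbb E\max_j|D_j|^2\le C\rho$. By (B.1) and (B.2),

$$\mathbb E\max_j|w^\top D_j|^4\le C\,\mathbb E\sum_j(w^\top\Gamma_jw)^2\le C\rho\,\mathbb E\max_j(w^\top P^jw+qL)=o(\rho^2).$$

Thus $\mathbb E|X|=o(\rho^2)$, and (B.4) gives $qL\,\mathbb E\sum_jz^\top P^jz=o(\rho^2)$.

Within cell $j$ we have $P_t\preceq P^j+qLI$, and at most $\delta N+2L+1$ periods lie in no cell. So the average of $\mathbb Ez^\top P_tz$ is at most $o(\rho)+C\delta\rho$. Since $\delta$ is arbitrary, $z$ is learned. ■

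**Proof of Theorem 1.** Let $k=r+1$ and $N(\rho)=\lfloor\rho/(dq)\rfloor$. By Lemma 2 and compactness, there are constants $\kappa,\bar\rho$ with the following property, where $\underline\rho=\kappa q^{1/4}$. Whenever $\underline\rho\le\rho\le\bar\rho$, $\hat\theta_0\in\mathcal K$ and $\operatorname{tr}P_0\le\rho$,

$$\mathbb P\{\operatorname{tr}P_{N(\rho)}>\rho/2\}\le2^{-k-2}.$$

Fix $T_1\le T$ and divide time into stages. Stage $i$ has a level $\rho_i$ and lasts $N(\rho_i)$ periods, starting with $\rho_0=\max\{\operatorname{tr}P_0,\underline\rho\}$. If it ends with $\operatorname{tr}P\le\rho_i/2$, set $\rho_{i+1}=\max\{\rho_i/2,\underline\rho\}$. Otherwise set $\rho_{i+1}=2\rho_i$. Each level bounds $\operatorname{tr}P$ at the start of its stage.

Let $i^*$ be the first stage that has level above $\bar\rho$ or starts at or after $\tau\wedge T_1$. For $i<i^*$, the Markov property gives

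$$\mathbb E[\rho_{i+1}^k\mid\text{past}]\le\tfrac34\rho_i^k+\underline\rho^k.$$

Since $i^*\le1+CqT_1/\underline\rho$, summation yields

$$\mathbb E\sum_{i\le i^*}\rho_i^k\le C\big(\rho_0^k+qT_1\underline\rho^{\,r}\big).$$

Stage $i<i^*$ contributes at most $C\rho_i^k$ to $q\sum_t(\operatorname{tr}P_t)^r$. If $\rho_{i^*}>\bar\rho$, all remaining periods contribute at most a constant, hence at most $C\rho_{i^*}^k$. Therefore

$$\mathbb E\sum_{t<\tau\wedge T_1}(\operatorname{tr}P_t)^r\le C\Big[T_1q^{r/4}+q^{-1}\big(\operatorname{tr}P_0+q^{1/4}\big)^{r+1}\Big]. \tag{B.5}$$

Taking $T_1=T$ proves the first statement.

For the second, we may assume $\operatorname{tr}P_0\ge2\underline\rho$. Stop also when $\rho_i<2\underline\rho$. Then $\mathbb E[\rho_{i+1}\mid\text{past}]\le\frac34\rho_i$, so $\mathbb E\sum_{i\le i^*}\rho_i\le4\operatorname{tr}P_0$. Finally, $\tau_1\wedge\tau\le CT\sum_{i\le i^*}\rho_i$. ■

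## Appendix C: Proofs of the Results in §5

We first work locally. Take $q\to0$ and deterministic initial states with $\hat\theta_0\to\vartheta_*\in\mathcal K$ and $\operatorname{tr}P_0=O(q^{1/4})$. Let $N=\lceil q^{-5/6}\rceil$, let $t$ be independent and uniform on $[0,N)$, and put $\Pi_t=q^{-1/4}P_t$.

By (A.1), $\sum_{i\le2N}|h_i|^2=O(q^{1/6})$. So $\Omega=\max_{i\le2N}|\hat\theta_i-\vartheta_*|$ tends to zero in every $L^k$. It is at most $|\hat\theta_0-\vartheta_*|+q^{1/20}$ outside an event whose probability is smaller than any power of $q$.

The rank condition holds on a compact neighborhood of $\mathcal K$. Applying (B.5) there, and using (A.1), shows that $(\Pi_t,\eta_t)$ is tight. Any weak limit $(\Pi,\eta)$ satisfies

$$\mathbb E|\Pi|^2\le C,\qquad\mathbb E|\eta|^2<\infty,\qquad\Pi a=0,\qquad a^\top\eta\ge0,$$

where $a$ and all other coefficients are evaluated at $\vartheta_*$. We regard $\Pi$ and the compression of $\mathcal I$ as operators on $a^\perp$. Then $\Pi^*=\mathcal I^{-1/2}$.

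**Lemma 3 (available information)** *The limit $\Pi$ is almost surely invertible on $a^\perp$, and $\mathbb E\,\Pi^{-1}\preceq\mathcal I^{1/2}$. Consequently $\mathbb E\,\Pi\succeq\Pi^*$.*

**Proof.** *Step 1: Construct a path for Lemma 1(iii).* Fix $z\perp a$ and a $C^1$ function $\varphi:\mathbb R\to a^\perp$ that vanishes on $(-\infty,-R]$ and has $\varphi(0)=z$. Fix a continuous probability density $g$ supported in $[-R,R]$. Let $H$ be its distribution function, and put $\tilde H=H-\mathbf 1_{(0,\infty)}$.

Let $B(\vartheta)$ be bounded in $C^2$, satisfy $a(\vartheta)^\top B(\vartheta)=0$, and equal the orthogonal projection onto $a(\vartheta)^\perp$ near $\vartheta_*$. Discard the vanishing fraction of periods $t\le2Rq^{-3/4}$, and define

$$\varphi_i=\varphi\big(q^{3/4}(i-t)\big),\qquad z_i=B(\hat\theta_i)\varphi_i,\qquad f_j=\sum_{i\le t+RL}H\Big(\frac{j-i}L\Big)\Delta z_i.$$

Then $f_1=0$. Also $f_t\to z$ in probability, because $f_t$ is an average of nearby $z_i$. Since $a_j^\top z_j=0$, Lemma 1(iii) gives

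$$f_t^\top\Pi_t^{-1}f_t\le q^{1/4}\sum_{j<t}\Big[q^{-1}|\Delta f_j|^2+\big(a_j^\top(f_j-z_j)\big)^2\Big]. \tag{C.1}$$

The sequences $\Delta f$ and $f-z$ are convolutions of $\Delta z$ with the increments of $H(\cdot/L)$ and with $\tilde H(\cdot/L)$, respectively. For any sequence $r$ in place of $\Delta z$, let $\mathcal E(r)$ be the resulting value of $\sum_j[q^{-1}|\Delta f_j|^2+|f_j-z_j|^2]$. Young's inequality gives

$$\mathcal E(r)\le CL^2\|r\|_2^2,\qquad\mathcal E(r)\le CL\|r\|_1^2.$$

For martingale differences, orthogonality gives $\mathbb E\mathcal E(r)\le CL\,\mathbb E\|r\|_2^2$.

*Step 2: Remove the remainders.* For each lag $i$ in the relevant range, (A.1) shows that, on every path,

$$\text{the average over }t\text{ of }h_{t+i}h_{t+i}^\top\text{ is }\preceq(1+o(1))\,qI. \tag{C.2}$$

Taylor expansion gives

$$\Delta z_i=\Delta\varphi_i-\chi_i\frac a{|a|^2}+r_i^{(1)}+r_i^{(2)}+r_i^{(3)},\qquad\chi_i=\sum_l\varphi_i^\top M_lh_i\,\xi_{i,l}.$$

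The three remainders are as follows.

- The term $r_i^{(1)}=(B(\hat\theta_{i+1})-B(\vartheta_*))\Delta\varphi_i$ has $\mathbb E\|r^{(1)}\|_2^2=o(q^{3/4})$.
- The term $r_i^{(2)}=(DB(\hat\theta_i)-DB(\vartheta_*))[\Delta\hat\theta_i]\varphi_i$ is a martingale difference. By (C.2), $\mathbb E\|r^{(2)}\|_2^2=o(q^{1/4})$.
- The term $r^{(3)}_i$ is $O(|\Delta\hat\theta_i|^2)$, so $\mathbb E\|r^{(3)}\|_1^2=O(q^{1/3})$.

Each remainder therefore has $\mathbb E\mathcal E=o(q^{-1/4})$. The two main terms have $\mathbb E\mathcal E=O(q^{-1/4})$. The bound on $\Omega$ and the boundedness of $f_j-z_j$ then allow us to replace $a_j$ by $a$ in (C.1).

*Step 3: Evaluate the main terms.* These terms point in orthogonal directions, and $a^\top\Delta\varphi_i=0$. By Young's inequality, the first contributes at most $\int_{-\infty}^0|\varphi'|^2+o(1)$ to the expectation of (C.1). The second contributes at most

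$$(1+o(1))\,q^{1/4}L\,c_g\,\mathbb E\sum_i\chi_i^2,\qquad\text{where }c_g=\int\Big(\frac{g^2}{|a|^2}+\tilde H^2\Big).$$

The map $(f,\Pi)\mapsto f^\top\Pi^{-1}f=\sup_w(2w^\top f-w^\top\Pi w)$ is lower semicontinuous. So (C.2) and Fatou's lemma give

$$\mathbb E\,z^\top\Pi^{-1}z\le\int_{-\infty}^0\Big(|\varphi'|^2+c_g\sum_l|M_l^\top\varphi|^2\Big).$$

Let $g$ approach $\frac12|a|e^{-|a||u|}$, for which $c_g=1/(2|a|)$. Let $\varphi$ approach $e^{u\mathcal I^{1/2}}z$. The right side tends to $z^\top\mathcal I^{1/2}z$. The last assertion follows from $(\mathbb E\Pi)^{-1}\preceq\mathbb E\Pi^{-1}$. ■

**Lemma 4 (identification of the limit)** *Under (a) and (b) of Theorem 3, $\Pi=\Pi^*$ almost surely.*

**Proof.** *Step 1: Compute the stationary moments.* Apply the diffusion approximation to (A.2). On this time scale $\hat\theta$ and $\Pi$ are constant, and $\eta$ is a stationary solution of

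$$d\eta=(a-\lambda\eta)\,du+\sum_l\Pi M_l\eta\,dW_l,\qquad\lambda=a^\top\eta.$$

Since $\Pi a=0$, we have $\lambda'=|a|^2-\lambda^2$. Thus there is no explosion, and stationarity forces $\lambda=|a|$.

Given $\Pi$, the equation is now linear. Its stationary mean is $v=a/|a|$, and its covariance $S$ is supported on $a^\perp$. On that space, Itô's formula and (b) give

$$S=\Pi C_0\Pi+\Pi KSK\Pi,\qquad\mathcal I=C_0+K^2, \tag{C.3}$$

where $C_0$ and $K$ are the compressions of $\sum_lM_lvv^\top M_l^\top/(2|a|)$ and $|\mu|A/\sqrt{2|a|}$. Both are positive definite, by (a) and (b).

If $K\Pi w=\kappa w$ with $w\neq0$, then $(1-\kappa^2)w^\top Sw=w^\top\Pi C_0\Pi w>0$. So all eigenvalues of $K^{1/2}\Pi K^{1/2}$ are less than $1$.

*Step 2: Derive a balance inequality.* For $\delta>0$, define

$$F(\Pi)=\operatorname{tr}f(K^{1/2}\Pi K^{1/2}),\qquad f(u)=\int_0^u\frac{(1-y^2)_+}{y+\delta}\,dy.$$

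On positive semidefinite matrices, $F$ is bounded and increasing, and it has a bounded Lipschitz gradient. Recall that

$$\Delta\Pi_t=q^{3/4}\big(I-\eta_t\eta_t^\top/(1+s_t)\big).$$

Let $\chi$ be a continuous, compactly supported function with values in $[0,1]$. By monotonicity,

$$F(\Pi_{t+1})-F(\Pi_t)\le q^{3/4}\Big[\big\langle\nabla F(\Pi_t),\,I-\chi(\eta_t)\eta_t\eta_t^\top\big\rangle+o(1)\Big],$$

uniformly. Sum over $t<N$, divide by $q^{3/4}N\to\infty$, pass to the limit, and let $\chi\uparrow1$. This gives

$$\mathbb E\langle\nabla F(\Pi),I-S\rangle\ge0\qquad\text{on }a^\perp.$$

*Step 3: Combine with Lemma 3.* Put $Y=(\Pi+\delta K^{-1})^{-1}$. By the eigenvalue bound in Step 1, $\nabla F(\Pi)=Y-K\Pi Y\Pi K$. By (C.3),

$$(I-S)-\Pi K(I-S)K\Pi=I-\Pi\mathcal I\Pi.$$

Step 2 therefore reads $\mathbb E\operatorname{tr}(\mathcal I\Pi Y\Pi)\le\mathbb E\operatorname{tr}Y$. Let $\delta\downarrow0$ and use Lemma 3:

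$$\mathbb E\operatorname{tr}(\mathcal I\Pi)\le\mathbb E\operatorname{tr}\Pi^{-1}\le\operatorname{tr}\mathcal I^{1/2}.$$

Consequently,

$$\mathbb E\big|\Pi^{-1/2}-\Pi^{1/2}\mathcal I^{1/2}\big|^2=\mathbb E\operatorname{tr}(\Pi^{-1}+\mathcal I\Pi)-2\operatorname{tr}\mathcal I^{1/2}\le0.$$

Hence $\Pi=\mathcal I^{-1/2}$. ■

**Proof of Theorems 2 and 3.** The upper bound follows from (2.4) and Theorem 1, which also make the remainder in (2.4) negligible.

Extend $G$ and $\Pi^*$ continuously and boundedly beyond $\mathcal K$, keeping them positive semidefinite. Let $\Psi$ be bounded and continuous. Replacing each term of $\sum_{t<\tau}\Psi(\hat\theta_t,\Pi_t)$ by its average over the next $N$ periods changes the sum by $O(N)=o(T)$.

By Theorem 1, the expected number of periods $t<\tau$ with $\operatorname{tr}\Pi_t>R$ is at most $CT/R$. At the other periods, the Markov property lets us apply Lemmas 3 and 4. They apply uniformly, since they hold along arbitrary sequences of initial states. We then let $R\to\infty$.

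Take $\Psi=\min\{\operatorname{tr}(G\Pi),R'\}-\operatorname{tr}(G\Pi^*)$. Its local limiting means are at least $-C/R'$, by Lemma 3 and $\mathbb E|\Pi|^2\le C$. Hence

$$\liminf\frac1T\,\mathbb E\sum_{t<\tau}\operatorname{tr}\Big(G(\hat\theta_t)\big[\Pi_t-\Pi^*(\hat\theta_t)\big]\Big)\ge0.$$

Under (a) and (b), take instead $\Psi=\min\{|\Pi-\Pi^*|,1\}$. Lemma 4, together with the second-moment bound in Theorem 1, gives the first claim of Theorem 3.

Finally, Theorem 1 with $r=5$ gives $\mathbb E\sum_{t\le\tau}|\hat\theta_t-\theta_t|^{10}=O(T^{-1/4})$. So $\hat\theta$ and $\theta$ are uniformly close up to $\tau$, in probability. The exit time from a convex body is almost surely continuous at a Brownian path. Donsker's theorem therefore gives

$$\frac1T\,\mathbb E\sum_{t<\tau}\operatorname{tr}(G\Pi^*)(\hat\theta_t)\to\mathcal R^*.\qquad■$$

**Proof of Corollary 1.** Conditions (a) and (b) were checked in §3. For one product with slope $\beta$, we have $\nabla\psi=-(1,2x)/(2\beta)$. Write $\Pi^*=\pi zz^\top$ with $z=(-x,1)$. Equation (5.1) becomes

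$$\pi^2\,\frac{v(2x)}{8\sigma\beta^2\sqrt{v(x)}}=\frac{\det Q}{v(x)}.$$

Multiply $\pi$ by $z^\top Gz=x^2/(4|\beta|)$. ■

## Appendix D: Proofs of the Results in §6

Here $\sigma=1$, $Q$ is general, and $a_t=(1,x_t)$. Let $\mathbb E_t$ denote conditioning on the parameters through $\theta_t$ and on the responses before period $t$. Put

$$\tilde\theta_t=\theta_t-\hat\theta_t,\qquad e_t=q^{-1/4}a_t^\top\tilde\theta_t,\qquad\lambda_t=a_t^\top\eta_t,\qquad p_t=(P_t)_{22},\qquad\pi_t=q^{-1/4}p_t.$$

The forecast error is $\iota_t=q^{1/4}e_t+\epsilon_t$, and

$$\Delta\hat\theta_t=\frac{\sqrt q\,\eta_t\iota_t}{1+s_t},\qquad\Delta e_t=-\frac{q^{1/4}\lambda_t\iota_t}{1+s_t}+q^{-1/4}\big(a_t^\top\Delta\theta_t+\tilde\theta_{t+1,2}\,\Delta x_t\big). \tag{D.1}$$

**Proof of Theorem 4.** Suppose that the conclusion fails along a sequence of $T$. Let $t$ be independent and uniform on $[1,T')$, and note that $q^{-3/4}\ll T'\ll q^{-1}$. Then $\theta_t$ and $\hat\theta_t$ converge to $\theta_0$ in probability. We will find a limit law for $\pi_t$ and show that it has no possible value in $[0,\infty]$.

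*Step 1: Prove tightness.* By (A.1), the time average of $|\eta_t|^2$ is bounded. Let $V_t=\tilde\theta_t^\top P_t^{-1}\tilde\theta_t$. Completing the square shows that the measurement update changes $V_t$ by $\epsilon_t^2-\iota_t^2/(1+s_t)$. Hence

$$\mathbb E_tV_{t+1}\le V_t+\frac{s_t-\sqrt q\,e_t^2}{1+s_t}+q\operatorname{tr}(Q_0P_{t+1}^{-1}).$$

Use $\mathbb EV_1\le C$, $s_t\le C\sqrt q|\eta_t|$, and Lemma 1(ii). Summation gives

$$\mathbb E\sum_{t<2T'}e_t^2\le CT'. \tag{D.2}$$

Along a subsequence, $(\pi_t,\eta_t,e_t)$ therefore converges in law to some $(\pi,\eta,e)\in[0,\infty]\times\mathbb R^3$. With $a$ and $\nabla\psi$ evaluated at $\theta_0$, put $\lambda=a^\top\eta$ and $k=\nabla\psi^\top\eta$.

*Step 2: Show that $\mathbb E[\lambda k\mid\pi]=b_1$ on $\{\pi>0\}$.* For $t\geq1$, let

$$\bar x_t=-(P_t)_{12}/p_t,\qquad w_t=(1,\bar x_t),\qquad\varrho_t=w_t^\top P_tw_t.$$

Then

$$P_tw_t=(\varrho_t,0),\qquad(1,x)^\top P_t(1,x)=\varrho_t+p_t(x-\bar x_t)^2,\qquad\sqrt q\,\eta_{t,2}=p_t(x_t-\bar x_t). \tag{D.3}$$

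Lemma 1(i) with $m=L$ and Lemma 1(ii) give $\varrho_t\le C\sqrt q$ and $|\bar x_t|\le C$. For $t<L$, use $P_t\preceq qtQ$ in place of Lemma 1(i).

Define

$$\zeta_t=Qw_t-\frac{\varrho_t\eta_t}{\sqrt q\,(1+s_t)},\qquad\text{so that }|\zeta_t|\le C(1+|\eta_t|).$$

Computing $(P_{t+1}-P_t)w_t$ in two ways gives

$$q\zeta_t=(\Delta\varrho_t,0)-p_{t+1}\,\Delta\bar x_t\,(-\bar x_{t+1},1). \tag{D.4}$$

Fix $\kappa>0$, and put $F_t=(p_t-\kappa q^{1/4})_+$ and $D_t=\bar x_t-x_0$. By (D.4), $F_{t+1}|\Delta D_t|\le q|\zeta_t|$. By (D.3) and (D.4), the time average of

$$\mathbb E\,(D_t^2+D_{t+1}^2)\mathbf 1\{F_{t+1}>0\}$$

tends to zero. Also $(\Delta F_t)_+\le Cq\mathbf 1\{F_{t+1}>0\}$, and $F_1=0$ for small $q$. With sums over $1\le t<T'$, summation by parts gives

$$F_{T'}D_{T'}^2+\sum D_t^2|\Delta F_t|=\sum F_{t+1}\Delta(D_t^2)+2\sum D_t^2(\Delta F_t)_+.$$

The right side is $o(qT')$ in $L^1$. Since $F_{T'}+\sum|\Delta F_t|\le CqT'$, Cauchy–Schwarz yields

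$$\sum F_{t+1}\Delta D_t=F_{T'}D_{T'}-\sum D_t\Delta F_t=o(qT')\quad\text{in }L^1.$$

The sum $\sum F_{t+1}D_{t+1}\Delta D_t$ is also $o(qT')$ in $L^1$.

Multiply (D.4) by $F_{t+1}/p_{t+1}=(1-\kappa/\pi_{t+1})_+$ and sum. This weight has total variation $O(q^{3/4}T')$. So the $\Delta\varrho_t$ term contributes at most $C\sqrt q(1+q^{3/4}T')=o(qT')$. We conclude that $\mathbb E(1-\kappa/\pi_{t+1})_+\zeta_t\to0$.

The variables $\zeta_t$ are uniformly integrable, and $\varrho_t/\sqrt q=\lambda_t-q^{1/4}\eta_{t,2}^2/\pi_t$. Passing to the limit,

$$\mathbb E\big[(1-\kappa/\pi)_+(Qa-\lambda\eta)\big]=0\qquad\text{for every }\kappa>0.$$

These hinge functions of $1/\pi$ determine finite signed measures on $(0,\infty]$. Multiplying by $\nabla\psi^\top$ proves the claim.

*Step 3: Rule out $\pi=\infty$.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $\theta_0$ and supported in the interior of $\mathcal K$. Put

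$$\Phi_t=\chi(\hat\theta_t)\frac{\sqrt{1+\eta_{t,2}^2}}{1+\pi_t}.$$

By (D.3), the fraction is at most $Cq^{-1/4}$. Also $c\pi_t\le\pi_{t+1}\le\pi_t+Cq^{3/4}$.

Suppose that $|\theta_t-\theta_0|\le1$. If $\chi(\hat\theta_t)=0$, then $\Delta\Phi_t\ge0$. Otherwise $\mathbb E_t\iota_t^2\le C$. By (D.1), the increments of $\chi(\hat\theta_t)$ and $x_t$ then have conditional mean $O(q^{3/4}|\eta_t||e_t|+q|\eta_t|^2)$ and conditional second moment $O(q|\eta_t|^2)$. By (A.2),

$$\Delta\eta_{t,2}=O\big(\sqrt q(1+|\eta_t|^2)\big)+q^{-1/4}\pi_{t+1}\Delta x_t.$$

Expand the product defining $\Phi$, and use the convexity of $\sqrt{1+y^2}$. For small $q$, this gives

$$\mathbb E_t\Delta\Phi_t\ge\sqrt q\,\big[c_R\pi_t\mathbf 1_{A_t}-C(1+|\eta_t|^2+e_t^2)\big],$$

where

$$A_t=\big\{\chi(\hat\theta_t)=1,\ \pi_t\ge1,\ |\eta_t|\le R,\ |e_t|\le R,\ |\nabla\psi(\hat\theta_t)^\top\eta_t|\ge1/R\big\}.$$

The positive term is the gain from convexity. On $A_t$, the noise in $\Delta\eta_{t,2}$ has size at least $c_Rp_t$, and $p_t^2=\sqrt q\,\pi_t^2$.

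Sum until $T'$ or until $|\theta_t-\theta_0|>1$, an event of vanishing probability. Since $q^{-1/4}\ll\sqrt q\,T'$, the stopped time average of $\mathbb E\pi_t\mathbf 1_{A_t}$ is bounded for each $R$. Hence $k=0$ on $\{\pi=\infty\}$. Step 2 and $b_1\ne0$ now give $\mathbb P(\pi=\infty)=0$.

*Step 4: Rule out $0<\pi<\infty$.* Put $\lambda_*^2=a^\top Qa$ and $\lambda_\circ^2=a^\top Q_0a$. Apply the diffusion approximation to (A.2) and (D.1). Given $\pi$, the pair $(\eta,e)$ is a stationary solution of

$$d\eta=(Qa-\lambda\eta)\,du+\pi k\,(-x_0,1)\,dZ,\qquad de=\lambda_\circ\,d\tilde W-\lambda\,dZ,\qquad dZ=e\,du+dW,$$

where $W$ and $\tilde W$ are independent Brownian motions. Since $\lambda'=\lambda_*^2-\lambda^2$, there is no explosion and $\lambda=\lambda_*$.

Thus $e$ is a stationary Ornstein–Uhlenbeck process with variance $(\lambda_\circ^2+\lambda_*^2)/(2\lambda_*)$. The process $Z$ is centered Gaussian with stationary increments, and

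$$\operatorname{Var}Z_u-u=\frac{\lambda_\circ^2-\lambda_*^2}{\lambda_*}\int_0^u(u-y)\exp(-\lambda_*y)\,dy. \tag{D.5}$$

Moreover, $dk=(b_1-\lambda_*k)\,du+\pi b_2k\,dZ$. The fundamental solution

$$\exp\big(-\lambda_*u-\tfrac12\pi^2b_2^2u+\pi b_2Z_u\big)$$

tends to zero. So variation of constants identifies the stationary law of $k$, and Tonelli's theorem gives

$$\mathbb E[\lambda k\mid\pi]=b_1\lambda_*\int_0^\infty\exp\Big(-\lambda_*u+\tfrac12\pi^2b_2^2(\operatorname{Var}Z_u-u)\Big)du.$$

Because the filter is mistuned, (D.5) has one strict sign for all $u>0$. So this expression differs from $b_1$ whenever $\pi>0$. By Step 2, $\pi=0$ almost surely. The stationary equation then gives $\eta=Qa/\lambda_*$.

*Step 5: Rule out $\pi=0$.* We show that $\pi$ rises over a window of $N=\lfloor\kappa q^{-3/4}\rfloor$ periods after $t$, for a small constant $\kappa$ chosen below.

Let $\gamma=\varepsilon/5$. Call $t$ *good* if

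$$t\ge L,\qquad\pi_t\le\kappa,\qquad|\eta_t|,|e_t|\le R,\qquad|\tilde\theta_t|\le q^\gamma/4,\qquad|\theta_t-\theta_0|\le q^\gamma.$$

For a fixed large $R$, independent of $\kappa$, this event has probability at least $1/2$ when $q$ is small. On a window with a good start, $\pi_i\le C\kappa$.

For a large integer $m>1/\gamma$, define

$$Y_i=(1+|\eta_i|^2)^m\exp\sqrt{1+e_i^2}.$$

Stop the window at the first period $i$ in which one of the following occurs:

$$Y_i>1/q,\qquad\lambda_i>R',\qquad|\tilde\theta_i|>q^\gamma,\qquad|\theta_i-\theta_0|>2q^\gamma.$$

The constant $R'$ will depend only on $R$. Before stopping, $|\eta_i|\le q^{-1/(2m)}$, $|e_i|\le\log(1/q)$, and $|\tilde\theta_i||\eta_i|=o(1)$. By Lemma 1(ii), also $c\le\lambda_i\le R'$.

Taylor expansion of (A.2) and (D.1) gives

$$\frac{\mathbb E_i\Delta Y_i}{\sqrt q\,Y_i}\le2m\frac{C|\eta_i|-c|\eta_i|^2}{1+|\eta_i|^2}-c|e_i|+C+Cm\kappa(1+|e_i|)+Cm^2\kappa^2+o(1),$$

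with $c,C$ independent of $m$ and of $\kappa\le1$. To bound the remainder, note that the first three derivatives of $Y$ in $(\eta,e)$ are at most a constant times $Y$, and that the shocks are Gaussian. The remainder is thus $O(q^{1/4}(1+|\eta_i|+|e_i|)^{C})$, with an exponent independent of $m$. It vanishes when $m$ is large.

Choose $m$ large and then $\kappa$ small. The right side is then at most $-1$ outside a bounded set, so

$$\mathbb E_iY_{i+1}\le(1-\sqrt q)Y_i+C\sqrt q. \tag{D.6}$$

We now check that each cause of stopping has vanishing probability.

By (D.6), the stopped value of $Y$ has mean $O(q^{-1/4})$, which handles the first cause. The fourth is handled by the fact that $\theta$ moves by order $q^{1/8}$ over the window.

By Gaussian martingale tail bounds and a union bound, with probability $1-o(1)$ all $i<j$ up to the stopping time satisfy

$$|\hat\theta_j-\hat\theta_i|+|\theta_j-\theta_i|\le q^{-\gamma}\Big(q^{3/4}(j-i)+\sqrt{q(j-i)}\Big). \tag{D.7}$$

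For the second cause, let $\bar a=a_t$ during the first $L$ periods of the window, and let $\bar a$ be the average of the last $L$ regressors afterwards. By (A.1) and Lemma 1(i), $\bar a^\top P_i\bar a\le C_R\sqrt q$. By (D.7),

$$s_i\le2\bar a^\top P_i\bar a+2p_i|a_i-\bar a|^2\le2C_R\sqrt q+o(\sqrt q).$$

So $R'=2C_R+1$ suffices.

For the third cause, (D.7) forces $|\tilde\theta_i|\ge q^\gamma/2$ during at least $cq^{2\gamma-3/4}$ periods of the window. The window average of $\min\{|\tilde\theta_i|^2,1\}$ is then at least $cq^{4\gamma}$. By our supposition and Markov's inequality, this has probability $O(q^{\varepsilon-4\gamma})\to0$.

Thus, with probability at least $1/2-o(1)$, the start is good and the window is not stopped. By (D.6), the stopped window average of $Y_i$ has bounded mean, so $|\eta_i|^2$ is uniformly integrable on these windows. By Step 4, on this event the window average of $\eta_{i,2}^2$ converges in probability to $(Qa)_2^2/\lambda_*^2$.

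This limit is strictly less than $Q_{22}$, by Cauchy–Schwarz, because $a$ is not parallel to $\mathsf e_2$. Since $\Delta\pi_i\ge q^{3/4}(Q_{22}-\eta_{i,2}^2)$, we get $\pi_{t+N}\ge c$ with probability at least $1/3$. But $N\ll T'$, so $\pi_{t+N}$ has the same limit law as $\pi_t$, which is zero by Step 4. This contradiction proves the theorem. ■

**Proof of Corollary 2.** Write $\theta=(\alpha,\beta)$. Condition (3.2) gives $b_1\ne0$, and $b_2=-x_0/(2\beta_0)\ne0$.

For $\theta$ near $\theta_0$ and $x=\psi(\vartheta)$, the loss is $|\beta|(x-\psi(\theta))^2$. If $x$ is an endpoint of the price interval, this is bounded below. Otherwise $(1,2x)^\top\vartheta=0$, so

$$(1,2x)^\top(\theta-\vartheta)=2\beta(x-\psi(\theta)).$$

The vectors $(1,x)$ and $(1,2x)$ are uniformly linearly independent. In both cases, therefore,

$$\min\{|\theta-\vartheta|^2,1\}\le C\Big[\ell(\vartheta,\theta)+\big(a(\vartheta)^\top(\theta-\vartheta)\big)^2\Big].$$

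With probability $1-o(1/T)$, $\theta_t$ stays near $\theta_0$ for all $t<2T'$. Theorem 4 and (D.2) then give regret at least $cT^{1-2\varepsilon}$, for every $\varepsilon\in(0,\frac14)$. Bounded prices give the upper bound $O(T)$. ■

## References

Bastani, H., Bayati, M. and Khosravi, K. (2021), 'Mostly Exploration-Free Algorithms for Contextual Bandits', *Management Science* **67**(3), 1329–1349.

Beck, G. and Wieland, V. (2002), 'Learning and Control in a Changing Economic Environment', *Journal of Economic Dynamics and Control* **26**, 1359–1377.

den Boer, A. and Zwart, B. (2014), 'Simultaneously Learning and Optimizing using Controlled Variance Pricing', *Management Science* **60**(3), 770–783.

Ethier, S. and Kurtz, T. (1986), *Markov Processes: Characterization and Convergence*, Wiley, New York.

Forssell, U. and Ljung, L. (1999), 'Closed-loop Identification Revisited', *Automatica* **35**(7), 1215–1241.

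Gornet, J., Mo, Y. and Sinopoli, B. (2025), 'An Exploration-free Method for a Linear Stochastic Bandit Driven by a Linear Gaussian Dynamical System', arXiv:2504.03926.

Guo, L. (1990), 'Estimating Time-varying Parameters by the Kalman Filter Based Algorithm: Stability and Convergence', *IEEE Transactions on Automatic Control* **35**(2), 141–147.

Kaji, T., Kandori, M. and Yamamoto, Y. (2026), 'Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning', arXiv:2611.39027.

Keller, G. and Rady, S. (1999), 'Optimal Experimentation in a Changing Environment', *Review of Economic Studies* **66**(3), 475–507.

Keskin, N. B. and Zeevi, A. (2017),'Chasing Demand: Learning and Earning in a Changing Environment', *Mathematics of Operations Research* **42**(2), 277–307.

Keskin, N. B. and Zeevi, A. (2018), 'On Incomplete Learning and Certainty-Equivalence Control', *Operations Research* **66**(4), 1136–1167.

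Kurtz, T. (1992), 'Averaging for Martingale Problems and Stochastic Approximation', in *Applied Stochastic Analysis*, Springer, pp. 186–209.

Lai, T. and Robbins, H. (1982), 'Iterated Least Squares in Multiperiod Control', *Advances in Applied Mathematics* **3**(1), 50–73.

Lai, T. and Wei, C. (1982), 'Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems', *Annals of Statistics* **10**(1), 154–166.

Maynard-Zhang, L., Choi, S., Sattar, Y., Jedra, Y., Dean, S. and Fazel, M. (2026), 'Performance Gaps Between Open-Loop, Certainty-Equivalent, and Optimal Control Under Action-Dependent Observations', arXiv:2610.33412.

Norris, J. (1986), 'Simplified Malliavin Calculus', in *Séminaire de Probabilités XX*, Springer, pp. 101–130.

Rothschild, M. (1974), 'A Two-armed Bandit Theory of Market Pricing', *Journal of Economic Theory* **9**(2), 185–202.

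Rustichini, A. and Wolinsky, A. (1995), 'Learning about Variable Demand in the Long Run', *Journal of Economic Dynamics and Control* **19**, 1283–1292.

Sargent, T. and Williams, N. (2005), 'Impacts of Priors on Convergence and Escapes from Nash Inflation', *Review of Economic Dynamics* **8**(2), 360–391.

Slivkins, A., Xu, Y. and Zuo, S. (2025), 'Greedy Algorithm for Structured Bandits: A Sharp Characterization of Asymptotic Success / Failure', arXiv:2503.04010.
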